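\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\ave{\mathrm{ave}}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\W{\mathcal W}
\def\ip#1#2{\langle #1,#2\rangle}
\def\pf{\noindent{\it Proof.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{\bf The Scalar-Invariant Spatial-Sign Location Test in Arbitrarily High Dimension and under Strong Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-sample spatial-sign statistic of Feng and Sun. Its known normal limit rests on three conditions, which for an autoregressive correlation matrix require $p/n\to\infty$ and $p=O(n^2)$. We prove a weighted chi-square approximation for the same statistic with no upper bound on $p$. It holds for every radial distribution when the mean squared correlation is polylogarithmically small. Under an inverse moment of order above two, it also holds for strong factor models. In both cases the first of the three conditions is necessary and sufficient for the normal limit. We also show that the underlying scale estimator exists, justify a sign-flip calibration and derive the local power.
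\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be a random sample from a $p$-variate elliptical distribution with center $\theta$. The hypotheses of interest are
\[
H_0:\theta=0\quad\text{versus}\quad H_1:\theta\ne0 .
\]
Hotelling's statistic is undefined for $p\ge n$. The substitutes of Bai and Saranadasa (1996), Chen and Qin (2010) and Park and Ayyala (2013) rely on moment assumptions. The spatial-sign test of Wang, Peng and Li (2015) tolerates heavy tails, but it depends on the units of the variables. Feng and Sun (2016) removed this dependence by means of a diagonal scale, estimated jointly with the location. With $R$ denoting the correlation matrix of the scatter, their main theorem gives a normal null limit under
\begin{itemize}
\item[(C1)] $\tr(R^4)=o(\tr^2(R^2))$;
\item[(C2)] $p^2/\{n^2\tr(R^2)\}=O(1)$ and $\log p=o(n)$;
\item[(C3)] $\tr(R^2)-p=o(p^2/n)$.
\end{itemize}

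Later work has either kept these conditions or changed the statistic. Liu, Feng, Zhao and Wang (2024) extended the theorem to a wider model, under (C1)--(C3) and four inverse moments. They point out that existence of the scale estimator had not been proved. Zhao and Feng (2026) obtained a weighted chi-square limit and a wild bootstrap for the statistic of Wang, Peng and Li, in which no scale is estimated. For two samples, Feng and Wang (2026) observed that the sign-based scale estimator misses the diagonal of the scatter under strong dependence, and replaced it by a quantile estimator. Their theory allows general correlation. It assumes $\log p=o(n)$ and a fourth inverse moment, and for bounded spectra it needs $p=o\{n^2/\log^2(p+n)\}$.

Here we keep the statistic of Feng and Sun unchanged and dispense with (C2) and (C3). We also find the null law when (C1) fails. The main step is a bound on the first and second differences of the scale estimator when the signs of two observations are reversed. The bound holds for every solution of the estimating equations, and it does not require all $p$ scales to be estimated well. Section 2 states the results, and the appendix proves them.

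\section{Robust High-Dimensional Test}
\subsection{The test statistic}
Write
\[
X_i=\theta+r_iD^{1/2}R^{1/2}u_i .
\]
The $u_i$ are uniform on the unit sphere, and the radii $r_i>0$ are i.i.d.\ and independent of them. The matrix $D$ is positive and diagonal, and $R$ is a positive definite correlation matrix. All of these, and $p$, may depend on $n$. Limits are taken as $n\to\infty$.

Let $U(x)=x/\|x\|$ and $U(0)=0$. For each pair $i<j$, consider the following equations in a vector $t$ and a positive diagonal matrix $\hat D$:
\begin{equation}\label{hr}
\sum_{k\ne i,j}\hat U_k=0,\qquad \frac p{n-2}\,\diag\sum_{k\ne i,j}\hat U_k\hat U_k^T=I_p,\qquad \hat U_k=U\{\hat D^{-1/2}(X_k-t)\}.
\end{equation}
This diagonal version of the estimator of Hettmansperger and Randles (2002) was used by Feng, Zou and Wang (2016). Let $\hat D_{ij}$ be any measurable function of $\{X_k\}_{k\ne i,j}$ that comes from a solution of (\ref{hr}) whenever one exists. The statistic is
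\[
R_n=\binom n2^{-1}\sum_{i<j}\hat h_{ij},\qquad \hat h_{ij}=U(\hat D_{ij}^{-1/2}X_i)^TU(\hat D_{ij}^{-1/2}X_j).
\]

The target of $\hat D_{ij}$ is the diagonal matrix $D_*$ for which $U_i=U\{D_*^{-1/2}(X_i-\theta)\}$ has a covariance matrix $B$ with constant diagonal. By Lemma \ref{basic}, $D_*$ exists and is unique up to a scalar. Put
\[
\tau=\frac{\tr(R^2)}{p^2},\qquad \sigma_n^2=\frac{2\tau}{n(n-1)},\qquad v_n^2=\frac{2\tr(B^2)}{n(n-1)},\qquad Q_n=\frac{\|Z\|^2-1}{\sqrt{2\tr(B^2)}},
\]
where $Z\sim N(0,B)$. Thus $Q_n$ is a standardized weighted sum of chi-square variables.

\subsection{Asymptotic results}
We assume one of the following two conditions.
\begin{itemize}
\item[(A1)] $\tau=O\{(\log n)^{-C_0}\}$, where $C_0$ is a sufficiently large absolute constant.
\item[(A2)] $R\succeq\kappa R_0$ for a constant $\kappa>0$ and a correlation matrix $R_0$ with $\tr(R_0^2)=o(p^2)$. Moreover, $\E r_1^{-1}<\infty$ and $\E r_1^{-\beta}=O\{(\E r_1^{-1})^\beta\}$ for a constant $\beta>2$.
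\end{itemize}
Each condition forces $p\to\infty$, and neither bounds $p$ from above. Condition (A1) leaves the radial law arbitrary. The matrix part of (A2) follows from (C1), with $R_0=R$. It also holds, with $R_0=I_p$, whenever $\lambda_{\min}(R)$ is bounded away from zero. This includes equicorrelation, and factor models with any number of strong factors. Normal laws, $t$ laws and fixed finite normal scale mixtures satisfy the radial part for every $\beta$.

\begin{thm}\label{null}
Assume $H_0$ and either (A1) or (A2).
\begin{itemize}
\item[(i)] With probability tending to one, (\ref{hr}) is solvable for all pairs. Moreover,
\[
R_n=\binom n2^{-1}\sum_{i<j}U_i^TU_j+o_p(v_n).
\]
Under (A2) the remainder is $O_p(n^{-\delta}v_n)$ for every $\delta<1/2-1/\beta$.
\item[(ii)] $\sup_x|\P(R_n/v_n\le x)-\P(Q_n\le x)|\to0$.
\item[(iii)] $R_n/\sigma_n\to N(0,1)$ in distribution if and only if (C1) holds.
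\end{itemize}
\end{thm}

Condition (C3) says that $\tau=1/p+o(1/n)$, so it implies (A1) once $p\ge(\log n)^{C_0}$. Theorem \ref{null} therefore contains Theorem 1 of Feng and Sun, except in one low-dimensional case that we do not treat: $p<(\log n)^{C_0}$ together with a radial law violating (A2). For $R=(0.5^{|a-b|})$, the range $n\ll p=O(n^2)$ becomes $p\ge(\log n)^{C_0}$ for arbitrary radii, and just $p\to\infty$ under the inverse moment condition. Our results concern solutions of (\ref{hr}). We do not study the convergence of an algorithm for finding them.

To calibrate the test, take independent random signs $\varepsilon_i$ and set
\[
\hat v_n^2=\binom n2^{-2}\sum_{i<j}\hat h_{ij}^2,\qquad R_n^*=\binom n2^{-1}\sum_{i<j}\varepsilon_i\varepsilon_j\hat h_{ij}.
\]
Unlike the variance estimator of Feng and Sun, $\hat v_n^2$ uses uncentered signs. The resampling scheme follows Wang and Xu (2022) and Zhao and Feng (2026), and it needs no refitting of the scales. Let $\P^*$ denote probability given the data.

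\begin{thm}\label{boot}
Under the assumptions of Theorem \ref{null}, $\hat v_n/v_n\to1$ and
\[
\sup_x|\P^*(R_n^*/v_n\le x)-\P(Q_n\le x)|\to0
\]
in probability. Hence the test that rejects when $R_n$ exceeds the upper $\alpha$ quantile of $R_n^*$ has asymptotic size $\alpha$. Under (C1), so does the test $R_n/\hat v_n>z_\alpha$, where $z_\alpha$ is the upper normal quantile.
\end{thm}

We turn to the local alternatives of Feng and Sun:
\begin{itemize}
\item[(C4)] $c_0^2\theta^TD^{-1}\theta=O(\sigma_n)$, where $c_0=\E\|D^{-1/2}(X_1-\theta)\|^{-1}$.
\end{itemize}

\begin{thm}\label{alt}
Assume (A2) and (C4), and let $\eta=\E\,U(D_*^{-1/2}X_1)$. Then
\[
\sup_x\Big|\P(R_n/v_n\le x)-\P\Big(\frac{\|Z+\sqrt n\,\eta\|^2-1}{\sqrt{2\tr(B^2)}}\le x\Big)\Big|\to0,
\]
and the two convergence statements of Theorem \ref{boot} remain true. If (C1) also holds, both tests have power
\[
\Phi\Big(-z_\alpha+\frac{np\,c_0^2\,\theta^TD^{-1}\theta}{\sqrt{2\tr(R^2)}}\Big)+o(1).
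\]
\end{thm}
The last expression is the power function behind the efficiency comparisons of Feng and Sun. It thus remains valid without (C2) and (C3).

\section{Appendix}
\subsection{Notation and preliminary bounds}
Products and powers of vectors are taken coordinatewise. Write
\[
\ave(x)=p^{-1}\sum_ax_a,\qquad \|x\|_\ell=\ave(|x|^\ell)^{1/\ell},\qquad \|x\|_G=\max_{a\in G}|x_a|.
\]
For any vector $w$ let $\ip xy_w=\ave(wxy)$. For $w\ge0$ let $|x|_w=\ip xx_w^{1/2}$ and $\psi(x,w)=x/|x|_w$. Define
\[
\W=\{w\in[0,10^7]^p:\ave(w)=1\}.
\]
The solutions of (\ref{hr}) are equivariant under translations and diagonal rescaling. We may therefore assume that
\[
X_i=\mu+r_iY_i,\qquad Y_i=\sqrt p\,R^{1/2}u_i,\qquad \mu=\sqrt p\,D^{-1/2}\theta .
\]
A diagonal scale matrix is represented by the vector $w$ of its reciprocal entries. Under (A1) take $R_0=R$ and $\kappa=1$. Put $\tau_0=\tr(R_0^2)/p^2$.

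\begin{lem}\label{basic}
The following hold for large $n$.

(a) There is an integer $J\ge c\tau_0^{-1/2}$ such that $\P(\inf_{w\in\W}|Y_1+z|_w\le x)\le(Cx)^J$ for all $z\in\mathbb R^p$ and $x>0$. In particular, each fixed negative moment of this infimum is bounded.

(b) For $\ell\ge2$ and fixed vectors $x,s$,
\[
\|x^TY_1\|_{L^\ell}\le C(\ell\,x^TRx)^{1/2},\qquad
\|\ip{Y_1}{Y_2}_s\|_{L^\ell}\le C\ell p^{-1}\Big\{\sum_as_a^2(R^2)_{aa}\Big\}^{1/2}.
\]

(c) Exactly one $w^*>0$ satisfies $\ave(w^*)=1$ and $\E\psi^2(Y_1,w^*)=1/w^*$. Its entries, and the ratios $p\lambda_k(B)/\lambda_k(R)$, lie in $[c,C]$ and equal $1+O(\sqrt\tau)$ uniformly. Also $w^*\in\W$ and $\E(x^TU_1)^4\le C(x^TBx)^2$.
\end{lem}

\pf (a) Let $c_1=10^{-7}/4$ and $J=\lfloor c_1(8\tau_0)^{-1/2}\rfloor$. Each $w\in\W$ has at least $2c_1p$ entries that are $\ge1/2$. So $|Y_1+z|_w\le x$ implies that $A=\{a:|Y_{1a}+z_a|\le x\sqrt{2/c_1}\}$ has at least $c_1p$ elements.

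Average over the tuples in $A^J$. The squared Frobenius distance from $I_J$ to the corresponding submatrix of $R_0$ has mean at most $J^2\tau_0/c_1^2\le1/8$. Hence at least $(c_1p)^J/2$ of these tuples give a submatrix of $R$ that is $\succeq\kappa I_J/2$.

Any $J\le p-2$ coordinates of $\sqrt p\,u_1$ have joint density at most $(2\pi)^{-J/2}$. A fixed tuple of the above kind thus lies in $A^J$ with probability at most $(Cx)^J$. Apply Markov's inequality to the number of such tuples.

(b) The vector $Y_i$ is a bounded multiple of the conditional expectation of an $N(0,R)$ vector given $u_i$. Use Jensen's inequality and Gaussian hypercontractivity, together with $\sum_{a,b}s_as_bR_{ab}^2\le\sum_as_a^2(R^2)_{aa}$.

(c) As in Wiesel (2012), use logarithmic scales. The function $x\mapsto\E\log|Y_1|^2_{e^x}$ is strictly convex and coercive on $\{\ave(x)=0\}$. Its critical point equation is the stated one.

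Let $q=|Y_1|_{w^*}^2$, so that $\E q=1$. By Cauchy--Schwarz,
\[
1/w_a^*=\E(Y_{1a}^2/q)\ge(\E|Y_{1a}|)^2\ge2/\pi.
\]
Thus $w^*\in\W$, and (a) bounds $1/w_a^*$ above. Since $\mathrm{var}(q)\le C\tau$, H\"older's inequality gives $1/w_a^*=1+O(\sqrt\tau)$.

Let $\Sigma_*=\diag(w^*)^{1/2}R\,\diag(w^*)^{1/2}/p$. In its eigenbasis, $B$ is diagonal by symmetry. Its entries are $\lambda_k(\Sigma_*)\E(\xi_k^2/q)$, where each $\xi_k$ has the law of $Y_{1a}$. The same bounds apply to these expectations. Finally, $p\lambda_k(\Sigma_*)/\lambda_k(R)$ lies between $\min w^*$ and $\max w^*$. The fourth moment bound follows from (a), (b) and $B\succeq c\Sigma_*$. \qed

Let $L=\max(\log n,n^{1/J})$. Then $L=n^{o(1)}$, and $L=\log n$ under (A1). We write $a\lesssim b$ or $a=O_*(b)$ if $|a|\le L^Cb$ for a constant $C$ and all large $n$, uniformly in all indices and radii. We write $a\approx b$ for two-sided bounds of this kind.

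Fix $0<\delta<1/2-1/\beta$ under (A2), and set
\[
m=n-2,\qquad \nu=\tau^{1/2}+m^{-1/4},\qquad \epsilon=\begin{cases}\nu^{1/4}&\text{under (A1)},\\ n^{-\delta}&\text{under (A2)}.\end{cases}
\]
Under (A1) the finitely many exponents $C$ below are absolute, and $C_0$ is chosen after them. In both cases, every term $O_*(\epsilon)$ therefore tends to zero.

\subsection{Existence and stability of the scale estimator}
Fix a leave-two-out sample, label it $1,\dots,m$, and center it so that $X_k=r_kY_k$. We condition on the radii. Let $\pi_k=r_k^{-1}/\sum_lr_l^{-1}$. Under (A2), the inequalities of Markov and Chebyshev show that, with probability tending to one,
\begin{equation}\label{pi}
\max_k\pi_k\le3n^{-1/2-\delta}
\end{equation}
in all the subsamples. Under (A2) we consider only such radii.

Call $(t,\hat w,E_1,\dots,E_m)$ a \emph{weak solution} if $\hat w>0$, $|E_k|_{\hat w}\le1$, $E_k=\psi(X_k-t,\hat w)$ whenever $X_k\ne t$, and
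\[
\sum_kE_k=0,\qquad \hat w\sum_kE_k^2=m\lambda\mathbf 1\quad\text{for some }\lambda\in[1-1/m,1].
\]
Every solution of (\ref{hr}) is a weak solution. Conversely, if $t$ is not a data point, then $\lambda=1$ and a weak solution solves (\ref{hr}).

\begin{lem}\label{weak}
A weak solution exists almost surely.
\end{lem}
\pf Almost surely, the $m$ observations are distinct in every coordinate. For $x>0$ let $\alpha_k=(|X_k-t|_w^2+x)^{-1/2}$ and $E_k=\alpha_k(X_k-t)$. Send $t$ to $\sum\alpha_kX_k/\sum\alpha_k$, and send $w$ to the multiple of $1/\sum E_k^2$ with average one. This is a continuous self-map of the product of the convex hull of the data and $\{w\ge0:\ave(w)=1\}$.

Brouwer's theorem gives a fixed point. At it, $\sum E_k=0$ and $w\sum E_k^2=(\sum|E_k|_w^2)\mathbf1$. As $x\to0$, at most one $|X_k-t|_w$ can be small. So all but one of the $E_k$ stay bounded, and the last one does too because the sum is zero. Any subsequential limit is a weak solution. \qed

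For $w\in\W$ define
\[
q_k(w)=|Y_k|_w^2,\qquad S(w)=\sum_k\psi(Y_k,w),\qquad d(w)=\frac1m\sum_k\psi^2(Y_k,w),\qquad g(w)=\frac1w-d(w),
\]
the last only on coordinates where $w>0$. The functions $q_k$, $d$ and $g$ are unchanged when a $Y_k$ changes sign. Let $K$ index the $\lceil m/5\rceil$ largest radii.

Let $\Omega_0$ be the event that, for all $k\ne l$,
\begin{equation}\label{om0}
\|Y_k\|_4\le L,\qquad \ip{Y_k}{Y_l}_{w^*}\lesssim\sqrt\tau,\qquad \inf_{w\in\W,\ \alpha^2+\alpha'^2=1}|\alpha Y_k+\alpha'Y_l|_w\gtrsim1 .
\end{equation}
The first two bounds follow from Lemma \ref{basic}(b) with $\ell=\log n$. For the third, apply Lemma \ref{basic}(a) conditionally on the vector with the smaller coefficient, and take a union bound over a net of $L^C$ points on the circle. With suitable exponents, $\P(\Omega_0^c)\le n^{-50}$.

The event $\Omega_0$ is invariant under sign changes. On it, $q_k(w)\approx1$ for $w\in\W$. Moreover, for every $w\in\W$ and every line through the origin,
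\begin{equation}\label{line}
\text{all but at most one of the $Y_k$ are at $|\cdot|_w$-distance $\gtrsim1$ from the line.}
\end{equation}
Indeed, if two of them were close to the line, a unit combination of the two would violate (\ref{om0}).

Call coordinate $a$ \emph{good} if it has the following properties.
\begin{itemize}
\item[(G1)] $\max_k|Y_{ka}|\le L$ and $\sum_kY_{ka}^2\le2m$. At least $3m/4$ indices have $|Y_{ka}|\ge1/4$. Each of $Y_{ka}\ge1/4$ and $Y_{ka}\le-1/4$ holds for at least $m/20$ indices in $K$.
\item[(G2)] $g_a(w^*)\lesssim m^{-1/2}$, $S_a(w^*)\lesssim\sqrt m$, and $S_a(w)-S_a(w')\lesssim\sqrt m\|w-w'\|_2$ for all $w,w'\in\W$.
\item[(G3)] $|\sum_k\pi_kY_{ka}/q_k(w^*)|+\|\sum_k\pi_kY_{ka}^2Y_k/q_k^2(w^*)\|_2\lesssim(\sum_k\pi_k^2)^{1/2}$.
\item[(G4)] $\sum_{k\in A}Y_{ka}\lesssim|A|^{1/2}$ whenever $A$ consists of the indices whose radii lie in an interval.
\end{itemize}
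With suitable exponents, each coordinate is bad with probability at most $n^{-40}$. Property (G1) and the bound on $g_a(w^*)$ are standard tail bounds for i.i.d.\ variables, the latter after truncation at $L^C$. For the rest, condition on the $Y_k$ up to sign. Hoeffding's inequality, in its Hilbert space form for (G3), gives everything except the Lipschitz bound in (G2).

For that bound, the derivative of $S_a$ at $w$ in a direction $s$ is the Rademacher sum
\[
-\tfrac12\sum_kY_{ka}\ip{Y_k}{Y_k}_s\,q_k(w)^{-3/2}.
\]
The linear classes $\ip{Y_k}{Y_k}_s$, $\|s\|_2\le1$, and $q_k(w)$, $w\in\W$, are bounded by $L^C$. By Cauchy--Schwarz, their Rademacher sums have expected supremum $\lesssim\sqrt m$. Composition with $\Lambda$-Lipschitz functions vanishing at zero multiplies such an expectation by at most $2\Lambda$ (Ledoux and Talagrand 1991, Theorem 4.12). Products are handled by $4xy=(x+y)^2-(x-y)^2$. So the expected supremum of the derivative is $\lesssim\sqrt m$, and the bounded differences inequality gives the tail bound.

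Let $\Omega$ be the event that $\Omega_0$ holds, at most $n^{-20}p$ coordinates are bad, and
\begin{equation}\label{om}
|S(w^*)|^2_{w^*}-m\lesssim m\sqrt\tau,\qquad \max_k|\ip{Y_k}{S(w^*)}_{w^*}|\lesssim1+\sqrt{m\tau}.
\end{equation}
By Markov's inequality and hypercontractivity of the signs, $\P(\Omega^c)\le2n^{-20}$.

The next lemma is a Doeblin-type contraction bound, of the kind used for matrix scaling (Franklin and Lorenz 1989).

\begin{lem}\label{inv}
Assume $\Omega_0$. Let $w,w'\in\W$ both have support $G$, a set of good coordinates. If $\|g(w')\|_G\le m^{-1/4}$, then $\|w-w'\|_G\lesssim\|g(w)-g(w')\|_G$.
\end{lem}
\pf On $G$ let $s=w'/w-1$ and $A_{ab}=m^{-1}\sum_kY_{ka}^2Y_{kb}^2/\{q_k(w)q_k(w')\}$. By (G1), $A_{ab}\gtrsim1$. Direct calculation gives
\[
g_a(w)-g_a(w')-s_ag_a(w')=p^{-1}\sum_{b\in G}w_bA_{ab}(s_a-s_b).
\]
We have $\ave(w)=1$ and $\ave(ws)=0$. At a coordinate maximizing $|s_a|$, all terms on the right have the same sign, so the right side is $\gtrsim|s_a|$ in absolute value. The term $s_ag_a(w')$ can then be absorbed. \qed

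Let $\Delta_i$ denote the change in a quantity when $Y_i$ is replaced by $-Y_i$.

\begin{prop}\label{stab}
Assume $\Omega$, and let $G$ be a set of good coordinates with $|G^c|\le4n^{-20}p$. Take any weak solution, scaled so that $w=\hat w1_G$ has average one. Then it solves (\ref{hr}), $w\in\W$, and $\|w-w^*\|_G\lesssim m^{-1/2}$.

Suppose the assumptions also hold, with the same $G$, after reversing $Y_i$, $Y_j$ or both, where $i\ne j$. Then, for any choice of the four solutions,
\[
\|\Delta_iw\|_G\lesssim1/m,\qquad \|\Delta_i\Delta_jw\|_G\lesssim\epsilon/m .
\]
\end{prop}

\pf Bounds on vectors refer to $\|\cdot\|_G$ unless another norm is shown. Put $q_k=q_k(w)$ and
\[
T=|t|_w,\qquad y_k=T/r_k,\qquad x_k=\min(1,y_k).
\]
If $T>0$, put $e=t/T$ and $\gamma_k=\ip{Y_k}e_w$.

The scale equation gives $\hat w_aE_{ka}^2\le m$ for every $a$. So $G^c$ contributes at most $4n^{-19}$ to $|E_k|_{\hat w}^2$. Consequently, for $X_k\ne t$,
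\begin{equation}\label{rho}
E_k=\varrho_k\psi(X_k-t,w),\qquad 1-4n^{-19}\le\varrho_k\le1 .
\end{equation}

\medskip\noindent{\it Step 1: $w\in\W$.}
By (G1), at most $m/50$ indices have $q_k>100$. Let $\bar r=\min_{k\in K}r_k$. At least $3m/4$ indices then have $|X_k|_w\le10\bar r$. If $T>100\bar r$, these indices have $\ip{E_k}e_w\le-0.8$, and the others have $\ip{E_k}e_w\le1$. This contradicts $\sum E_k=0$. Hence
\begin{equation}\label{T}
T\le100r_k\qquad(k\in K).
\end{equation}
For $a\in G$, at least $m/20-m/50$ indices in $K$ have $q_k\le100$, $|Y_{ka}|\ge1/4$ and $Y_{ka}t_a\le0$. For them $|E_{ka}|\ge1/500$. The scale equation now gives $w_a\le10^7$. In particular, $S(w)\lesssim\sqrt m$ by (G2).

\medskip\noindent{\it Step 2: few observations are close to $t$.}
Consider the functions
\[
c(y,q,\gamma)=(q-2\gamma y+y^2)^{-1/2},\qquad b=yc,\qquad F=(y-\gamma)c+\gamma q^{-1/2}.
\]
A subscript $k$ will denote their values at $(y_k,q_k,\gamma_k)$. Then
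\[
\psi(X_k-t,w)=c_kY_k-b_ke,\qquad F_k=\ip{\psi(Y_k,w)-\psi(X_k-t,w)}e_w .
\]
On the region $y\ge0$, $q\lesssim1$, $q-\gamma^2\gtrsim1$, we have $c\approx(1+y)^{-1}$ and
\begin{equation}\label{F}
\partial_yF=(q-\gamma^2)c^3\approx(1+y)^{-3},\qquad F\approx b\approx\min(1,y),\qquad c-q^{-1/2}\lesssim\min(1,y).
\end{equation}
Suppose $T>0$. By (\ref{line}), all indices but one, say $k_0$, fall in this region. The location equation and (\ref{rho}) give $\sum_{k\ne k_0}F_k\le|S(w)|_w+3$. Therefore
\begin{equation}\label{sumx}
\sum_kx_k\lesssim\sqrt m .
\end{equation}
This is trivial if $T=0$. We also have
\begin{equation}\label{Ek}
|E_k-\psi(Y_k,w)|_w\lesssim x_k+n^{-19}
\end{equation}
for every $k$. This follows from $|\psi(X_k-t,w)-\psi(X_k,w)|_w\le2\min(1,T/|X_k|_w)$ if $X_k\ne t$, and from $x_k\gtrsim1$ if $X_k=t$.

\medskip\noindent{\it Step 3: consistency on average.}
By (\ref{sumx}), (\ref{Ek}) and the scale equation, $\|1_G-w\,d(w)\|_1\lesssim m^{-1/2}$. On $G$, (G1) gives $d(w)\ge1/2300$. Let $w'$ be the multiple of $1_G/d(w)$ with average one. Then $w'\in\W$ and $\|w'-w\|_1\lesssim m^{-1/2}$. Since $|Y_{ka}|\le L$ on $G$, it follows that $q_k(w')-q_k\lesssim m^{-1/2}$, and hence $g(w')\lesssim m^{-1/2}$.

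The vector $w^\circ=w^*1_G/\ave(w^*1_G)$ satisfies $\|w^\circ-w^*\|_2\lesssim n^{-10}$. So $g(w^\circ)\lesssim m^{-1/2}$ by (G2). Apply Lemma \ref{inv} to $w'$ and $w^\circ$. Since all these vectors are bounded, we obtain
\begin{equation}\label{cons}
\|w-w^\circ\|_1\lesssim m^{-1/2},\qquad \|w-w^*\|_2\lesssim m^{-1/4}.
\end{equation}

In each of the two cases below we show that $t$ is not a data point, that $\psi(X_k-t,w)\lesssim1$, and that $g(w)\lesssim m^{-1/2}$. Lemma \ref{inv} then gives $w-w^*\lesssim m^{-1/2}$. By (\ref{rho}), the estimating equations take the form
\begin{equation}\label{eqs}
\sum_k\psi(X_k-t,w)=O_*(n^{-18}),\qquad mg(w)=\sum_k\{\psi^2(X_k-t,w)-\psi^2(Y_k,w)\}+O_*(n^{-18}).
\end{equation}
Primes will refer to the sample in which $Y_i$ is reversed, and $\Delta=\Delta_i$.

\medskip\noindent{\it Step 4: the case (A2).}
We have $\sum_kx_k\ge\max_kx_k/\max_k\pi_k$. So (\ref{pi}) and (\ref{sumx}) give $\max_ky_k\lesssim\epsilon$, and $t$ is not a data point.

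Write $t/r_k=\pi_k\vartheta$. Then $c_k=|Y_k-\pi_k\vartheta|_w^{-1}=q_k^{-1/2}+O_*(x_k)$. The location equation reads $\vartheta\sum\varrho_k\pi_kc_k=\sum\varrho_kc_kY_k$, so $\vartheta\lesssim\sqrt m$. Let $z$ be within $O_*(\epsilon)$ of $\pm Y_k$, and let $w\in\W$ be supported in $G$. There, $\psi(z,w)$, $\psi^2(z,w)$ and their first two derivatives are $\lesssim1$. Hence (\ref{eqs}) holds and $g(w)\lesssim m^{-1/2}$.

Let $M=1+m\|\Delta w\|_G$, $z_{kx}=Y_k-\pi_k(\vartheta+x\Delta\vartheta)$ and $\psi_{kx}=\psi(z_{kx},w)$. Subtracting the two location equations gives
\[
\sum_k\pi_k\int_0^1|z_{kx}|_w^{-1}\{\Delta\vartheta-\psi_{kx}\ip{\psi_{kx}}{\Delta\vartheta}_w\}\,dx=O_*(M).
\]
Take the inner product with $\Delta\vartheta$. All terms are nonnegative, and by (\ref{line}) all but one are $\gtrsim\pi_k|\Delta\vartheta|_w^2$. Thus $|\Delta\vartheta|_w\lesssim M$, and the same display then gives $\|\Delta\vartheta\|_G\lesssim M$.

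Now consider the second equation in (\ref{eqs}). Reversing $Y_i$ changes its right side by $O_*(\pi_i\sqrt m)=O_*(\epsilon)$. Changing $w$ contributes $O_*(\sqrt m\|\Delta w\|_G)$. Changing $\vartheta$ contributes
\[
-\sum_k\pi_k\int_0^1\partial_z\psi^2(z_{kx},w)[\Delta\vartheta]\,dx,
\]
where $\Delta\vartheta$ is set to zero off $G$. Replacing $(z_{kx},w)$ by $(Y_k,w^*)$ costs $O_*(\epsilon M)$. Furthermore,
\[
\partial_z\psi^2(Y_k,w^*)[\Delta\vartheta]=\frac{2Y_k\Delta\vartheta}{q_k(w^*)}-\frac{2Y_k^2\ip{Y_k}{\Delta\vartheta}_{w^*}}{q_k^2(w^*)}.
\]
By (G3) and (\ref{pi}), the resulting sum is $O_*(\epsilon M)$. Lemma \ref{inv} yields $m\|\Delta w\|_G\lesssim\epsilon M$, and therefore $\Delta w\lesssim\epsilon/m$. This proves both difference bounds under (A2).

\medskip\noindent{\it Step 5: the case (A1), position of $t$.}
By (\ref{om0}), (\ref{om}), (\ref{cons}) and (G2), for $k\ne l$,
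\begin{equation}\label{orth}
\ip{Y_k}{Y_l}_w\lesssim\nu,\qquad \ip{Y_k}{S(w)}_w\lesssim\nu\sqrt m,\qquad |S(w)|_w^2=m+O_*(\nu m).
\end{equation}
Summing (\ref{Ek}) shows that $\sum x_k\approx\sqrt m$, so $T>0$. The location equation gives
\[
e\sum_{k\ne k_0}b_k=S(w)+\sum_{k\ne k_0}(c_k-q_k^{-1/2})Y_k+z,\qquad |z|_w\le3 .
\]
Taking the inner product with $Y_l$ yields $\gamma_l\lesssim\nu$ for every $l$, including $k_0$. So (\ref{F}) applies to all indices, and $t$ is not a data point. Since $e\sum\varrho_kb_k=\sum\varrho_kc_kY_k$, we also have $e\lesssim1$. Define
\begin{gather*}
N=\sum b_k,\qquad \tilde N=\sum b_k^2,\qquad V=\sum c_kY_k,\\
\tilde V=\sum b_kc_kY_k,\qquad P=\sum(c_k^2-q_k^{-1})Y_k^2 .
\end{gather*}
All five are $\lesssim\sqrt m$, and $N\approx\sqrt m$. Up to errors $O_*(n^{-17})$, equations (\ref{eqs}) become
\begin{equation}\label{rat}
e=V/N,\qquad mg(w)=P-2V\tilde V/N+\tilde NV^2/N^2 .
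\end{equation}
In particular $g(w)\lesssim m^{-1/2}$. For later use, (\ref{orth}) implies that
\begin{equation}\label{comb}
\Big|\sum\alpha_kY_k\Big|_w\lesssim\Big\{\sum x_k^2+\nu\Big(\sum x_k\Big)^2\Big\}^{1/2}\lesssim\sqrt{\nu m}\qquad\text{whenever }\alpha_k\lesssim x_k .
\end{equation}

\medskip\noindent{\it Step 6: the case (A1), reversing one sign.}
The ratio $T'/T$ need not be close to one, so we measure the change in $T$ on a different scale. Let $\chi(y)=(1+y)^{-1}$ and
\begin{gather*}
M=1+\sqrt m\|\Delta e\|_G+m\|\Delta w\|_G,\\
\Gamma=\sum_kx_k(|\Delta\gamma_k|+|\Delta q_k|),\qquad I=\sum_k|\chi^2(y_k')-\chi^2(y_k)| .
\end{gather*}
We have $\Delta q_k\lesssim M/m$ and $\Delta\gamma_i\lesssim\nu$. For $k\ne i$, $\Delta\gamma_k=\ip{Y_k}{\Delta e}_w+O_*(M/m)$. Use (\ref{comb}) with $\alpha_k=x_k\,\mathrm{sign}\ip{Y_k}{\Delta e}_w$ to obtain
\[
\Gamma\lesssim\sqrt\nu M .
\]

Let $f$ be one of the functions
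\[
F,\quad c^2-q^{-1},\quad c-q^{-1/2},\quad bc,\quad b,\quad b^2,
\]
and let $\kappa_f=0,0,1,1,\gamma,2\gamma$ respectively. We have
\[
\partial_yc=(\gamma-y)c^3,\qquad \partial_yb=(q-\gamma y)c^3,\qquad c=\chi+O_*(\chi^2).
\]
Differentiation then shows that
\[
|\partial_qf|+|\partial_\gamma f|\lesssim\min(1,y),\qquad \partial_yf=-\kappa_f\chi^2+O_*(\chi^3).
\]
Change first $(q_k,\gamma_k)$ and then $y_k$. With $\kappa_f$ evaluated at $\gamma_k'$, this gives
\begin{equation}\label{df}
\sum_k|\Delta f_k-\kappa_f\Delta\chi(y_k)|\lesssim\Gamma+I .
\end{equation}

All the $y_k$ move in the same direction, and $\partial_yF\approx\chi^3$. Hence
\[
I\lesssim\Big|\Delta\sum F_k\Big|+\Gamma .
\]
By (\ref{eqs}), $\sum F_k=\ip Se_w+O_*(n^{-18})$, where $S=S(w)$. By (G2), $\Delta S=-2\psi(Y_i,w')+O_*(M/\sqrt m)$. Since $\gamma_i'\lesssim\nu$,
\[
\Delta\ip Se_w=\ip S{\Delta e}_w+O_*(\nu M).
\]
By (\ref{comb}), the vectors $S-Ne$ and $S'-N'e'$ have norm $\lesssim\sqrt{\nu m}$. Also $\Delta w\lesssim m^{-1/2}$, so $\Delta S\lesssim1$ and $|e'|_w=1+O_*(m^{-1/2})$. It follows that $\Delta N\lesssim\sqrt{\nu m}$ and $|S-N(e+e')/2|_w\lesssim\sqrt{\nu m}$. Moreover,
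\[
\ip{e+e'}{\Delta e}_w=|e'|_w^2-|e'|_{w'}^2\lesssim M/m .
\]
Thus $\ip S{\Delta e}_w\lesssim\sqrt\nu M$, and so
\[
I\lesssim\sqrt\nu M .
\]

It remains to control the terms $\Delta\chi(y_k)$ in (\ref{df}). They have a common sign. Their absolute values
\[
\alpha_k=\frac{r_k|T-T'|}{(r_k+T)(r_k+T')}
\]
are unimodal in $r_k$, and $\sum\alpha_k^2\le I$. Apply (G4) to the level sets of $(\alpha_k)$:
\[
\sum_k\alpha_kY_k'=\int_0^{\sqrt I}\sum_{k:\alpha_k>x}Y_k'\,dx\lesssim\int_0^{\sqrt I}\min(\sqrt m,\sqrt I/x)\,dx\lesssim\sqrt I\lesssim\epsilon M .
\]
Taking the inner product with $e'$ gives $\sum\alpha_k\gamma_k'\lesssim\epsilon M$. By (G2), $\sum_k\Delta(q_k^{-1/2})Y_k'\lesssim M/\sqrt m$. Combining these bounds with (\ref{df}), we find that
\begin{equation}\label{small}
\Delta P,\ \ \Delta N,\ \ \Delta\tilde N,\ \ \Delta V+2c_iY_i,\ \ \Delta\tilde V+2b_ic_iY_i,\ \ \Delta c_k,\ \ \Delta(b_kc_k)\quad\text{are all }O_*(\epsilon M).
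\end{equation}

Consider the convex region where the five sums are $\lesssim\sqrt m$ and $N\gtrsim\sqrt m$. There the expression for $mg(w)$ in (\ref{rat}) has first derivatives $\lesssim1$ and second derivatives $\lesssim m^{-1/2}$. The expression for $e$ has first derivatives $\lesssim m^{-1/2}$. So (\ref{small}) and Lemma \ref{inv} give $M\lesssim1+\epsilon M$. Hence $M\lesssim1$, and $\Delta w\lesssim1/m$.

Finally, (\ref{small}) holds for each single reversal among the four samples. For example,
\[
\Delta_j\Delta_iV=-2Y_i\Delta_jc_i+O_*(\epsilon)=O_*(\epsilon).
\]
In the same way, all five sums have first differences $O_*(1)$ and second differences $O_*(\epsilon)$. By (\ref{rat}), $\Delta_i\Delta_jg(w)\lesssim\epsilon/m$.

Denote the four vectors by $w^{00},w^{10},w^{01},w^{11}$, and let $\bar w=w^{10}+w^{01}-w^{00}\in\W$. Near $w^\circ$ the second derivative of $g$ is $\lesssim1$. Therefore
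\[
g(\bar w)=g(w^{10})+g(w^{01})-g(w^{00})+O_*(m^{-2}).
\]
Lemma \ref{inv}, applied to $\bar w$ and $w^{11}$, completes the proof. \qed

We now account for the bad coordinates. Define $[s]^2=\sum_a\omega_as_a^2$, where
\[
\omega_a=\frac13\Big\{\frac1p+\frac{(R^2)_{aa}}{\tr(R^2)}+\frac{\mu_a^2}{\sum_b\mu_b^2}\Big\}.
\]
The last term is read as $1/p$ if $\mu=0$. Let $\W^+$ be the convex set of vectors $w+s$ with $w\in\W$, $s\ge0$ and $[s]\le1$.

\begin{prop}\label{transfer}
Condition on the radii as above. For each pair $i<j$ there is $\tilde w=\tilde w^{ij}\in\W^+$ that depends only on the leave-two-out sample and represents $\hat D_{ij}$, up to a scalar, with probability at least $1-n^{-9}$. For distinct $k,l\notin\{i,j\}$,
\[
\E[\tilde w-w^*]^2\lesssim n^{-1},\qquad \E[\Delta_k\tilde w]^4\lesssim n^{-4},\qquad \E[\Delta_k\Delta_l\tilde w]^2\lesssim\epsilon^2n^{-2}.
\]
\end{prop}
\pf On $\Omega$ a solution exists, by Lemma \ref{weak} and Proposition \ref{stab}. Let $\hat w$ be the selected one, scaled using the set $G$ of all good coordinates. By (\ref{rho}) and (\ref{T}), $|E_{ka}|\gtrsim|Y_{ka}-t_a/r_k|$ for every $a$ and every $k\in K$.

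Fix ten indices in $K$, and let $l$ have the smallest radius among them. Let $\xi_a$ be the maximum of $|Y_{ka}-(r_l/r_k)Y_{la}|$ over the other nine. The triangle inequality and the scale equation give $\hat w_a\lesssim m\xi_a^{-2}$. Since $Y_{ka}$ has a bounded density, $\P(\xi_a\le x)\le Cx^9$, so $\E\xi_a^{-8}\le C$. By Cauchy--Schwarz,
\[
\E\big(1_\Omega[\hat w1_{G^c}]^2\big)\lesssim m^2n^{-20}.
\]
Set $\tilde w=\hat w$ if $\Omega$ holds and $[\hat w1_{G^c}]\le n^{-4}$, and set $\tilde w=w^*$ otherwise. The second case has probability at most $n^{-9}$.

Sign reversals preserve the conditional law of the sample. So, outside an event of probability $4n^{-9}$, the first case occurs for all four samples. Apply Proposition \ref{stab} to the intersection of their good sets, which changes each scaling by a factor $1+O(n^{-20})$. The other coordinates have expected $\omega$-weight at most $4n^{-40}$. On them, $\tilde w$ is bounded apart from a vector of norm at most $n^{-4}$. On the exceptional event, use $[\tilde w]\le C$. The three bounds follow. \qed

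\subsection{Proof of Theorem 1}
Solvability was shown above. Let $h_{ij}(w)=\ip{\psi(Y_i,w)}{\psi(Y_j,w)}_w$. Then $h_{ij}(w^*)=U_i^TU_j$. With probability tending to one, $\hat h_{ij}=h_{ij}(\tilde w^{ij})$ for all pairs.

By Lemma \ref{basic}, in every fixed $L^\ell$ norm,
\[
\ip{Y_i}{Y_j}_s=O(\sqrt\tau[s]),\qquad \ip{Y_i}{Y_i}_s=O([s]),\qquad |Y_i|_w^{-1}=O(1)\quad(w\in\W^+).
\]
Each term in a derivative of $h_{ij}$ contains exactly one factor of the first kind. So, for fixed $w\in\W^+$,
\[
\|\partial h_{ij}(w)[s]\|_{L^2}\le C\sqrt\tau[s],\qquad \|\partial^2h_{ij}(w)[s,s']\|_{L^2}\le C\sqrt\tau[s][s'].
\]
Put $f_{ij}=h_{ij}(\tilde w^{ij})-h_{ij}(w^*)$. Given the radii, $\tilde w^{ij}$ is independent of $(Y_i,Y_j)$. Proposition \ref{transfer} therefore gives, for distinct $i,j,k,l$,
\begin{equation}\label{f}
\E f_{ij}^2\lesssim\tau/n,\qquad \E(\Delta_kf_{ij})^2\lesssim\tau/n^2,\qquad \E(\Delta_k\Delta_lf_{ij})^2\lesssim\tau\epsilon^2/n^2 .
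\end{equation}
The variable $f_{ij}$ is odd in $Y_i$ and in $Y_j$. If $f'$ is odd in $Y_k$, then $\E(ff')=-\frac12\E(f'\Delta_kf)$. Repeated use of this identity gives
\[
\E f_{ij}f_{ik}=\tfrac14\E(\Delta_kf_{ij})(\Delta_jf_{ik}),\qquad \E f_{ij}f_{kl}=\tfrac1{16}\E(\Delta_k\Delta_lf_{ij})(\Delta_i\Delta_jf_{kl}).
\]
Hence
\[
\E\Big(\sum_{i<j}f_{ij}\Big)^2\lesssim n^2\tau(n^{-1}+\epsilon^2).
\]
Since $\tr(B^2)\asymp\tau$ and $\delta$ is arbitrary in its range, this proves (i).

For (ii) we use Lindeberg's replacement method, as Wang and Xu (2022) and Zhao and Feng (2026) do. The following form also covers Theorems \ref{boot} and \ref{alt}.

\begin{lem}\label{lin}
Let $V_i$ be i.i.d.\ centered vectors with covariance $\Lambda$. Assume $\tr(\Lambda^2)\le C\tau$ and $\E(x^TV_1)^4\le C(x^T\Lambda x)^2$ for all $x$. Let $A$ be symmetric with bounded operator norm, let $n\|v\|^2\le C\sqrt\tau$, and let $Z\sim N(0,\Lambda)$. Then
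\[
\frac2{n\sqrt\tau}\sum_{i<j}(V_i+v)^TA(V_j+v)\qquad\text{and}\qquad\frac{(Z+\sqrt nv)^TA(Z+\sqrt nv)-\tr(A\Lambda)}{\sqrt\tau}
\]
have the same expectation, up to $o(1)$, under any bounded function with three bounded derivatives.
\end{lem}
\pf Replace the $V_k$ one at a time by $N(0,\Lambda)$ vectors. The first statistic is affine in $V_k$, with linear part $2V_k^TAH_k/(n\sqrt\tau)$, where $H_k=\sum_{j\ne k}(V_j+v)$. At every stage, the fourth moment assumption gives
\[
\E(V_k^TAH_k)^4\le C\E(H_k^TA\Lambda AH_k)^2\le C\{n\,\tr(A\Lambda A\Lambda)+n^2v^TA\Lambda Av\}^2\le Cn^2\tau^2 .
\]
The first two moments of the exchanged vectors agree, so each replacement costs $O(n^{-3/2})$. For Gaussian vectors, add and subtract the diagonal terms. Their sum is $n\,\tr(A\Lambda)+O_p(\sqrt{n\tau})$. \qed

Apply the lemma with $V_i=U_i$, $A=I_p$ and $v=0$. A quadratic polynomial $H$ in Gaussian variables satisfies
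\begin{equation}\label{cw}
\sup_x\P\{|H-x|\le y\,\mathrm{var}^{1/2}(H)\}\le C\sqrt y
\end{equation}
(Carbery and Wright 2001). This turns the smooth approximation into uniform approximation of distribution functions, and (ii) follows.

For (iii), Lemma \ref{basic}(c) shows that (C1) is equivalent to $\tr(B^4)=o(\tr^2(B^2))$. Under (C1), $Q_n\to N(0,1)$ by Lyapunov's theorem. Also $\sqrt\tau\le\lambda_{\max}(R)/\sqrt{\tr(R^2)}\to0$, so $v_n/\sigma_n\to1$.

Conversely, suppose that $R_n/\sigma_n\to N(0,1)$. By (ii), $(v_n/\sigma_n)Q_n\to N(0,1)$. All moments of this sequence are bounded, so its fourth cumulant $12(v_n/\sigma_n)^4\tr(B^4)/\tr^2(B^2)$ tends to zero. Since $v_n\asymp\sigma_n$, (C1) follows. \qed

\subsection{Proof of Theorem 2}
By (\ref{f}),
\begin{equation}\label{l2}
\sum_{i<j}(\hat h_{ij}-U_i^TU_j)^2=o_p(n^2\tau).
\end{equation}
We have $\E(U_1^TU_2)^2=\tr(B^2)$ and $\E(U_1^TU_2)^4\le C\tau^2$. The variance bound for U-statistics and (\ref{l2}) give $\hat v_n/v_n\to1$ in probability.

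The left side of (\ref{l2}) is also the conditional variance of $\sum_{i<j}\varepsilon_i\varepsilon_j(\hat h_{ij}-U_i^TU_j)$. We may thus replace $\hat h_{ij}$ by $U_i^TU_j$ in $R_n^*$.

We finish with the argument of Hoeffding (1952). Pass to a subsequence along which $Q_n$ converges in law. The limit is continuous by (\ref{cw}). Take two independent sets of signs, and apply Lemma \ref{lin} to
\[
V_i=(\varepsilon_iU_i,\varepsilon_i'U_i),\qquad \Lambda=\diag(B,B),\qquad A=\diag(aI_p,a'I_p),\qquad v=0,
\]
for arbitrary real $a,a'$. The two resampled statistics converge jointly to independent copies of the limit. So, at each point, the conditional distribution function has the correct limiting mean and a vanishing variance. Continuity of the limit gives uniform convergence, and the size statements follow from Theorem \ref{null}. \qed

\subsection{Proof of Theorem 3}
Put $z_i=\mu/r_i$ and $\rho_i=\|z_i\|_2$. We have $\|\mu\|_2^2=\theta^TD^{-1}\theta$ and $c_0=\E r_1^{-1}\,\E\|Y_1\|_2^{-1}\asymp\E r_1^{-1}$. So (A2) and (C4) give $\E\rho_i^2\le C\sqrt\tau/n$. With probability tending to one, the radii satisfy (\ref{pi}), $\max\rho_i\le1$ and $\sum\rho_i^2\le L\sqrt\tau$. We first condition on such radii.

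Let $\xi_j(w)=\psi(Y_j+z_j,w)-\psi(Y_j,w)=\alpha_jY_j+\alpha_j'z_j$, where
\[
\alpha_j'=|Y_j+z_j|_w^{-1},\qquad \alpha_j=-\int_0^1\frac{\ip{Y_j+xz_j}{z_j}_w}{|Y_j+xz_j|_w^3}\,dx .
\]
The kernel of $R_n$ is now $h_{ij}+k_{ij}+k_{ji}+l_{ij}$, with
\[
k_{ij}(w)=\ip{\psi(Y_i,w)}{\xi_j(w)}_w,\qquad l_{ij}(w)=\ip{\xi_i(w)}{\xi_j(w)}_w .
\]
By Lemma \ref{basic}(b) and $\lambda_{\max}(R)\le p\sqrt\tau$, we have $\ip{Y_i}{z_j}_s=O(\tau^{1/4}\rho_j[s])$ in every fixed $L^\ell$. Also $|\ip{z_i}{z_j}_s|\le C\rho_i\rho_j[s]$. Together with Lemma \ref{basic}(a), these bounds give, for $w\in\W^+$,
\[
\|k_{ij}\|_{L^2}\le C\tau^{1/4}\rho_j,\qquad \|l_{ij}\|_{L^2}\le C\rho_i\rho_j .
\]
The derivatives in a direction $s$ obey the same bounds multiplied by $[s]$. This yields (\ref{l2}), so the convergence statements of Theorem \ref{boot} remain true.

We next replace $\tilde w^{ij}$ by $w^*$ in the sum of the kernels. The terms $h_{ij}$ were treated in the proof of Theorem \ref{null}. For the terms $l_{ij}$, the expected absolute error is $\lesssim n^{-1/2}(\sum\rho_i)^2\lesssim\sqrt{n\tau}$. For the rest, let $H_i=\sum_{j\ne i}\{k_{ij}(\tilde w^{ij})-k_{ij}(w^*)\}$, which is odd in $Y_i$. By Proposition \ref{transfer}, for $k\ne i$,
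\[
\|H_i\|_{L^2}\lesssim\sqrt\tau,\qquad \|\Delta_kH_i\|_{L^2}\lesssim\tau^{1/4}\Big(n^{-1}\sum_j\rho_j+n^{-1/2}\rho_k\Big)\lesssim\sqrt{\tau/n}.
\]
Since $\E H_iH_k=\frac14\E(\Delta_kH_i)(\Delta_iH_k)$, we get $\E(\sum H_i)^2\lesssim n\tau$. The total error is therefore $o_p(n\sqrt\tau)$.

Now remove the conditioning, and write $U(D_*^{-1/2}X_i)=U_i+\eta+\zeta_i$. The $\zeta_i$ are i.i.d.\ and centered, and
\[
\|\eta\|^2+\E\|\zeta_i\|^2\le C\E\rho_i^2\le C\sqrt\tau/n .
\]
As $\lambda_{\max}(B)\le C\sqrt\tau$, each of
\[
\sum_{i\ne j}U_i^T\zeta_j,\qquad \sum_{i<j}\zeta_i^T\zeta_j,\qquad n\sum_i\eta^T\zeta_i
\]
has second moment $O(n\tau)$. Hence
\[
R_n=\binom n2^{-1}\sum_{i<j}(U_i+\eta)^T(U_j+\eta)+o_p(v_n).
\]
Lemma \ref{lin} with $v=\eta$, and (\ref{cw}), prove the first assertion.

Finally, assume (C1), so that $\tau\to0$. The formulas for $\alpha_j$ and $\alpha_j'$ give
\[
\|\E\{\xi_j(w^*)\mid r_j\}-z_j\|_2\le C(\tau^{1/4}\rho_j+\rho_j^2)
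\]
when $\rho_j\le1$. The bound is immediate when $\rho_j>1$. Take expectations, and use $\E\rho_j^2\le C(\E\rho_j)^2\to0$. Since $w^*=1+O(\sqrt\tau)$ and $\E\|Y_1\|_2^{-1}=1+O(\sqrt\tau)$,
\[
\|\eta\|^2=|\E\xi_j(w^*)|_{w^*}^2=\{1+o(1)\}\,c_0^2\theta^TD^{-1}\theta .
\]
The cross term $\sqrt n\,\eta^TZ$ has variance at most $C\sqrt\tau\lambda_{\max}(B)=o(\tau)$. Together with $Q_n\to N(0,1)$ and $\tr(B^2)/\tau\to1$, this gives the power formula. \qed

\end{document}
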